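# ON THE POLYHEDRALITY OF OPTIMAL SET MAPPINGS IN NON-CONVEX PARAMETRIC QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimal set of a convex quadratic program is a polyhedral multifunction of the linear term and the right-hand side. We prove a converse for programs that are solvable for every linear term and every feasible right-hand side. The optimal set mapping of such a program is polyhedral if and only if the convex hulls of its optimal sets are the optimal sets of one convex quadratic program, after a piecewise linear change of parameters. Rational programs with this property can be solved globally in polynomial time. Explicit criteria follow for boxes, orthants and simplices. For $m\ge n+3$ constraints in general position in $n\ge2$ variables, polyhedrality is equivalent to convexity.

## 1. INTRODUCTION

We ask which non-convex quadratic programs have global solutions that depend on the data in a piecewise linear way. Fix a symmetric $n\times n$ matrix $C$ and an $m\times n$ matrix $A$ with rows $a_j^T$, and consider

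$$\min_x\{f(x,p)\mid x\in M(b)\},\qquad f(x,p)=\tfrac12x^TCx+p^Tx,\qquad M(b)=\{x\mid Ax\le b\},\tag{1}$$

with parameters $p\in R^n$ and $b\in R^m$. Write $\psi(p,b)$ for the set of global minimizers, $\phi(p,b)$ for the infimum, and $s=s(x,b)=b-Ax$ for the slack vector. The symbol dom denotes the set on which a multifunction is nonempty.

A finite union of convex polyhedra is called *polyhedral*, and so is a multifunction with such a graph. A function is *piecewise linear-quadratic* if its domain is a finite union of convex polyhedra on each of which it is quadratic. Throughout, "quadratic" means polynomial of degree at most two.

Robinson (1981) showed that polyhedral multifunctions are locally upper Lipschitzian, and that $\psi$ is polyhedral when $C$ is positive semidefinite. Klatte (1983, Theorems 2 and 3) proved for arbitrary $C$ that $\psi$ is locally upper Lipschitzian, that $\phi$ is continuous on $\operatorname{dom}\psi$, and that $\operatorname{dom}\psi$ is polyhedral; see Klatte (2026) for extensions. He also observed that $\psi$ is not polyhedral when $x_1x_2$ is minimized over a variable rectangle. Lee, Tam and Yen (2005) showed by example that $\phi$ need not be piecewise linear-quadratic. Nouiehed, Pang and Razaviyayn (2019) proved that it is nevertheless a difference of convex functions.

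Convexity is not necessary for polyhedrality. The minimizers of $-x^2+px$ on $[\alpha,\beta]$ form a polyhedral multifunction of $(p,\alpha,\beta)$. In this example, subtracting the product $(x-\alpha)(\beta-x)$ of the two slacks gives a convex problem with the same optimal value.

We show that this is the only way in which polyhedrality can arise, under the assumption

$$v^TCv>0\quad\text{whenever } Av\le0,\ v\ne0.\tag{A}$$

Condition (A) is equivalent to $\operatorname{dom}\psi=R^n\times\operatorname{dom}M$, and it holds whenever the feasible sets are bounded. Section 2 contains the characterization and its algorithmic consequence. Section 3 works out special cases and shows that (A) cannot be omitted. We know of no earlier characterization of the pairs $(C,A)$ for which $\psi$ is polyhedral.

Two other lines of work are related. Products of slacks are the basis of the reformulation-linearization technique (RLT; see Sherali and Tuncbilek, 1995). Qiu and Yıldırım (2023a,b) describe the instances on which the RLT relaxation and, for boxes, its semidefinite strengthening are exact. Here exactness is deduced from the shape of the graph of $\psi$. Further, if $-C$ is the identity and $M(b)$ is bounded, condition (iii) of Theorem 1 says that $M(b)$ is inscribed in a sphere. Inscribed polytopes with a prescribed normal fan are studied by Manecke and Sanyal (2020), and our passage from vertex to vertex in Steps 4 and 5 resembles their Lemma 2.2.

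## 2. MAIN POLYHEDRALITY RESULTS

The first observation does not require (A).

**Proposition 1.** *Let $\Lambda\subset\operatorname{dom}\psi$ be polyhedral. The restriction of $\psi$ to $\Lambda$ is polyhedral if and only if $\phi$ is piecewise linear-quadratic on $\Lambda$.*

*Proof.* Each convex component of a polyhedral graph has a piecewise affine selection, for instance the point of least norm. Substituting these selections into $f$ proves one direction. Conversely, let $\phi$ equal a quadratic $q$ on a convex polyhedron $P$. The graph of $\psi$ over $P$ is the set of minimizers of $f(x,p)-q(p,b)$ subject to $(p,b)\in P$ and $Ax\le b$. The optimal set of a single quadratic program is polyhedral (cf. Klatte, 1983, formula (7)). ∎

For the rest of this section we assume (A). We need three standard facts.

*Convex envelopes.* For $b\in\operatorname{dom}M$ there are $\varepsilon,\gamma>0$ with

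$$f(x,0)\ge\varepsilon\|x\|^2-\gamma\quad\text{on }M(b).\tag{2}$$

Hence $\psi(p,b)$ is nonempty and compact. Let $g_b$ be the convex envelope of $f(\cdot,0)$ on $M(b)$. By (2) it is lower semicontinuous, and each of its values is attained by a convex combination of values of $f(\cdot,0)$ (Rockafellar and Wets, 1998, Corollary 3.47). Therefore

$$\min_{x\in M(b)}\{g_b(x)+p^Tx\}=\phi(p,b),\qquad \operatorname*{argmin}_{x\in M(b)}\{g_b(x)+p^Tx\}=\operatorname{conv}\psi(p,b).\tag{3}$$

*Chambers.* Call $b$ *nondegenerate* if $c^Tb\ne0$ for every $c$ of minimal support among the nonzero solutions of $c^TA=0$. For such $b$, the rows active at any point of $M(b)$ are linearly independent. By Motzkin's transposition theorem, the family of active sets occurring in $M(b)$ depends only on the signs of these numbers $c^Tb$. A *chamber* of an open convex set $U\subset\operatorname{dom}M$ is a connected component of the set of nondegenerate $b\in U$.

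*Extreme solutions.* For an index set $J$ let $T_J=\{v\mid A_Jv=0\}$. If an extreme point $y$ of $\operatorname{conv}\psi(p,b)$ has active set $J$, then $C$ is positive definite on $T_J$. Indeed, it is positive semidefinite there by optimality, and a null direction would give a segment of solutions centered at $y$.

When $C$ is replaced by a matrix $\hat C$ in (1), we write $\hat\psi$ and $\hat\phi$.

**Theorem 1.** *Assume* (A)*, and let $Q\subset\operatorname{dom}M$ be a convex polyhedron with nonempty interior $U$. The following are equivalent.*

(i) *The restriction of $\psi$ to $R^n\times Q$ is polyhedral.*

(ii) *$\phi$ is piecewise linear-quadratic on $R^n\times Q$.*

(iii) *For every $b\in Q$, the envelope $g_b$ is a single quadratic function on $M(b)$.*

(iv) *For every nondegenerate $b\in U$ there is a symmetric matrix $N$ with nonnegative entries such that $\hat C=C-A^TNA$ is positive semidefinite, satisfies* (A)*, and has the following property. If $J$ is the active set of a point of $M(b)$ and $\hat C$ is positive definite on $T_J$, then $N_{jl}=0$ for all $j,l\notin J$.*

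(v) *There are a positive semidefinite matrix $\hat C$ and a continuous piecewise linear map $\lambda:Q\to R^n$ such that*

$$\operatorname{conv}\psi(p,b)=\hat\psi(p+\lambda(b),b)\quad\text{for all }(p,b)\in R^n\times Q.$$

*When these conditions hold, the matrix $\hat C$ in* (iv) *does not depend on $b$.*

The set $Q$ may be all of $\operatorname{dom}M$, or it may be arbitrarily small. It cannot be a single point: a concave objective on a fixed polytope always satisfies (ii), but in general not (iii).

*Proof.* Proposition 1 gives the equivalence of (i) and (ii). In Steps 1–5 we assume (i) and prove:

(∗) There is a matrix $\hat C$ such that $g_b$ is quadratic with Hessian $\hat C$ for a dense set of $b\in U$.

Steps 6 and 7 give the remaining implications.

For an index set $I$ put

$$L_I=\{(x,b)\mid s_I(x,b)=0\},\qquad X_I=\{(x,b)\in L_I\mid b\in U,\ s_j(x,b)>0\text{ for }j\notin I\}.$$

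Call $I$ *admissible* if $X_I\neq\emptyset$, the rows of $A_I$ are independent, and $C$ is positive definite on $T_I$. Extreme solutions at nondegenerate $b\in U$ have admissible active sets.

Put $p_I(x,u)=-Cx-A_I^Tu$. For admissible $I$, the map $(x,b,u)\mapsto(p_I(x,u),b)$ is a linear isomorphism from $L_I\times R^I$ onto the parameter space. For $(x,b)\in L_I$ and $p=p_I(x,u)$ we have

$$f(y,p)-f(x,p)=\tfrac12(y-x)^TC(y-x)+u^Ts_I(y,b).\tag{4}$$

This gives the following monotonicity property.

(M) If $x$ is optimal for the multiplier $u$ and $u'\ge u$, then $x$ is optimal for $u'$. Every solution $y$ for $u'$ has $s_i(y,b)=0$ whenever $u_i'>u_i$. If $u'>u$ in all coordinates, then $x$ is the only solution for $u'$.

Let $\rho$ be the least cardinality of an admissible set. If $\rho=0$, then $C$ is positive definite and (∗) is clear. So let $\rho\ge1$. In Steps 1–4, $I$ is any admissible set with $|I|=\rho$, and $I-i$ stands for $I\setminus\{i\}$.

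**Step 1. Thresholds for the multipliers.** For $i\in I$ and $(x,b)\in X_I$ define

$$h_i(x,b)=\sup\Big\{-\frac{d^TCd}{2\sigma}\ \Big|\ d\in T_{I-i},\ \ \sigma=-a_i^Td>0,\ \ x+d\in M(b)\Big\}.\tag{5}$$

By (4), $x$ is optimal on the face where the constraints in $I-i$ are tight exactly when $u_i\ge h_i(x,b)$. We claim that the supremum is attained, and that $h_i$ is nonnegative and concave.

Choose $e\in T_{I-i}$ with $a_i^Te=-1$ and $e^TCw=0$ for all $w\in T_I$. For small $t>0$ we have $(x+te,b)\in X_{I-i}$. Since $I-i$ is not admissible, $\eta=-e^TCe$ is nonnegative. Writing $d=\sigma e+w$ with $w\in T_I$ turns the quotient in (5) into

$$\tfrac12\big(\eta\sigma-w^TCw/\sigma\big).$$

This is concave in $d$, and the constraints are jointly convex in $(x,b,d)$. Hence $h_i$ is concave.

If $\eta=0$, then $h_i=0$ and $d=te$ is a maximizer. If $\eta>0$, then $h_i>0$. In that case a maximizing sequence is bounded, by (2) applied to $M(b-Ax)$, and has $\sigma$ bounded away from zero. This proves the claim. In particular, $h=(h_i)_{i\in I}$ is continuous on $X_I$.

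**Step 2. The thresholds decide global optimality.** We show that, for $(x,b)\in X_I$,

$$x\in\psi(p_I(x,u),b)\iff u\ge h(x,b).\tag{6}$$

Let $Z$ be the set of $\omega=(x,b,u)\in X_I\times R^I$ satisfying the left side. By (i) it is the intersection of $X_I\times R^I$ with a polyhedral set. By Step 1, $u\ge h$ on $Z$. It therefore suffices to show that $Z$ contains the connected open set $\Omega=\{\omega\mid u>h(x,b)\}$. Interiors and boundaries are taken in $L_I\times R^I$.

Since $C$ is positive definite on $T_I$, there is $\tau>0$ with $d^TCd\ge-\tau\|A_Id\|^2$ for all $d$. For feasible $y$ and $u\ge0$, the right side of (4) is therefore at least

$$\|s_I(y,b)\|\Big(\min_iu_i-\frac\tau2\|s_I(y,b)\|\Big).\tag{7}$$

This bound has two consequences. First, the feasible $y$ with $(y-x)^TC(y-x)\le0$ form a bounded set, so $\omega\in Z$ when all $u_i$ are large. Second, if $u>0$ and $x$ is the only solution, then $\omega\in\operatorname{int}Z$. For if $(x',b',u')$ is near $\omega$, all its solutions are near $x'$ by Klatte's theorem, and (7) shows that none of them is better than $x'$. With (M), these two facts show that $\Omega$ meets $\operatorname{int}Z$.

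Suppose that $\Omega\not\subset Z$. Then the boundary of $Z$ disconnects $\Omega$. Finitely many affine subspaces of codimension two cannot do so. Hence this boundary contains a nonempty relatively open subset $W\subset\Omega$ of a hyperplane $H$. At each point of $W$, the point $x$ is optimal but is not the only solution.

By (M), the direction that raises all $u_i$ equally is not parallel to $H$. Thus $H$ projects onto $L_I$, and the points with nondegenerate $b$ are dense in $W$. At each such point there is an extreme solution $y\ne x$, with an admissible active set $J$.

Through the parameters $(p,b)$, each admissible $J$ supplies a second system of linear coordinates $(y,b,v)\in L_J\times R^J$ for $\omega$. Some $J$ occurs on a dense subset of an open part of $W$. The graph of $\psi$ over $R^n\times Q$ is closed, so after shrinking $W$ we have

$$y(\omega)\text{ is optimal},\qquad y(\omega)\ne x,\qquad (y(\omega),b)\in X_J\qquad\text{for all }\omega\in W.$$

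By (4), $I\setminus J$ is nonempty.

The quadratic function $\Delta(\omega)=f(y(\omega),p)-f(x,p)$ vanishes on $W$, hence on $H$. So its gradient at points of $H$ is normal to $H$. Now $\Delta(\omega)$ is the minimum of (4) over $\{y\mid A_Jy=b_J\}$, which gives $\nabla_u\Delta=s_I(y(\omega),b)$. On $H$, the vector $s_I(y(\omega),b)$ is therefore a multiple of one fixed vector $\nu$, and $\nu_i\ne0$ for $i\in I\setminus J$.

Suppose that $I\setminus J$ contains two indices $i\neq k$. In the coordinates $(y,b,v)$, the linear function $\nu_ks_i(y,b)-\nu_is_k(y,b)$ is nonzero and vanishes on $H$, so it defines $H$. It does not involve $v$. We can therefore increase all coordinates of $v$ slightly without leaving $W$. By (M) this makes $y$ the only solution, a contradiction.

Hence $I\setminus J=\{i\}$, and $d=y-x$ is allowed in (5). Since $x$ and $y$ have the same objective value, (4) gives $u_i\le h_i(x,b)$. This contradicts $W\subset\Omega$ and proves (6).

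**Step 3. Each threshold is attained in a fixed direction.** By (6), the epigraph of $h_i$ is a projection of $Z$, so $h_i$ is piecewise affine. Being concave, it is the minimum of finitely many affine functions.

Let $d$ be a maximizer in (5) at $(x,b)$. For small $w\in T_I$, the vector $d-w$ is allowed at $(x+w,b)$. Hence

$$h_i(x+w,b)\ge h_i(x,b)+\frac{w^TCd}{\sigma}-\frac{w^TCw}{2\sigma}.$$

Every affine piece active at $(x,b)$ majorizes $h_i$, so its derivative in the direction $(w,0)$ equals $w^TCd/\sigma$. A piece active at a sufficiently close point is also active at $(x,b)$. Thus the linear form $w\mapsto w^TCd/\sigma$ on $T_I$ is independent of the maximizer and locally constant in $(x,b)$. As $X_I$ is convex, it is constant.

This form determines $d/\sigma$, because $C$ is positive definite on $T_I$. So all maximizers, at all points of $X_I$, are positive multiples of one vector $d_i\in T_{I-i}$ with $a_i^Td_i=-1$.

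Put $\kappa_i=-\frac12d_i^TCd_i\ge0$. By (A), the step length

$$t_i(x,b)=\max\{t\mid x+td_i\in M(b)\}>0$$

is finite. For $w\in T_I$ with $(x+w,b)\in X_I$ we have shown that

$$h_i=\kappa_it_i,\qquad h_i(x+w,b)-h_i(x,b)=w^TCd_i.\tag{8}$$

Let $K_I$ be the span of the vectors $d_i$, $i\in I$. Then $R^n=T_I\oplus K_I$, and $\Pi=\mathrm{Id}+\sum_id_ia_i^T$ is the projection onto $T_I$ along $K_I$. Define

$$\hat C_I=\Pi^TC\Pi,\qquad \pi_I(x,b)=p_I(x,h(x,b)).$$

The matrix $\hat C_I$ is positive semidefinite with kernel $K_I$, and (8) gives

$$\pi_I(x+w,b)=\pi_I(x,b)-\hat C_Iw.\tag{9}$$

By (4), (6) and (8), the point $x$ and all the points $x+t_id_i$ belong to $\psi(\pi_I(x,b),b)$. Let $z$ be any point of this set. Adding the optimality inequalities for $z$ and for $x+w\in\psi(\pi_I(x+w,b),b)$ gives $w^T\hat C_I(x+w-z)\ge0$ for all small $w\in T_I$. This forces $z-x\in K_I$. Consequently

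$$\operatorname{aff}\psi(\pi_I(x,b),b)=x+K_I.\tag{10}$$

**Step 4. Exchanging one constraint.** Suppose that $y=x+t_id_i$ has exactly $\rho$ active constraints, so that its active set is $J=(I-i)\cup\{j\}$. We claim that $J$ is admissible and

$$\pi_J(y,b)=\pi_I(x,b),\qquad \hat C_J=\hat C_I.\tag{11}$$

Since $a_j^Td_i>0$, the rows of $A_J$ are independent. A small displacement $w\in T_I$ of $x$ changes $t_i$ by $\theta(w)=-a_j^Tw/a_j^Td_i$. Hence (8) gives

$$w^TCd_i=\kappa_i\theta(w)\quad\text{for all }w\in T_I.\tag{12}$$

The map $w\mapsto w'=w+\theta(w)d_i$ is an isomorphism from $T_I$ onto $T_J$. By (12),

$$w'^TCw'=w^TCw=w'^T\hat C_Iw'.\tag{13}$$

So $J$ is admissible, and Steps 1–3 apply to it.

Since $y$ is optimal for $\pi=\pi_I(x,b)$, we have $\pi=p_J(y,v)$, where $v$ is at least the threshold vector of $J$. Each constraint in $J$ is inactive at some point of $\psi(\pi,b)$: constraint $j$ at $x$, and constraint $k\in I-i$ at $x+t_kd_k$. By (6) and (M), no coordinate of $v$ can exceed its threshold. This proves the first equation in (11). Now (10) gives $K_J=K_I$, and (13) gives the second equation.

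**Step 5. Proof of (∗).** Fix one admissible set $I_0$ of cardinality $\rho$, and write $\hat C=\hat C_{I_0}$ and $K=\ker\hat C$. Let $\mathcal T$ be the family of sets $J$ with $|J|=\rho$ and $T_J\oplus K=R^n$. Let $\mathcal S\subset\mathcal T$ consist of the admissible members with $\hat C_J=\hat C$.

On the open convex set $X=X_\emptyset$, consider the fibers and the open subsets

$$F(z,b)=(z+K)\cap M(b),\qquad O_J=X\cap\big(X_J+(K\times\{0\})\big)\quad(J\in\mathcal T).$$

Thus $(z,b)\in O_J$ means that $F(z,b)$ has a vertex with active set $J$. The set $O_{I_0}$ is nonempty, as one sees by moving from $X_{I_0}$ in the direction $\sum_id_i$.

Call $c\ne0$ a *circuit* if $c^TA$ vanishes on $K$ and the support of $c$ is minimal with this property. Up to scaling there are finitely many circuits. Their functions $c^Ts(z,b)$ are nonzero, pairwise non-proportional, and constant on fibers. Call a point of $X$ *regular* if none of these functions vanishes there. The fiber of a regular point is a simple polyhedron, with exactly $\rho$ active constraints at each vertex.

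Let $(z,b)\in O_I$ be regular, with $I\in\mathcal S$, and let $x$ be the corresponding vertex. The edges of the fiber at $x$ are the segments $[x,x+t_id_i]$, and Step 4 applies to each of them. The graph of the fiber is connected, so repeating this argument shows that:

- all edges of the fiber are bounded;
- all its vertices have active sets in $\mathcal S$;
- all its vertices lie in $\psi(\pi_I(x,b),b)$.

This fiber is therefore a polytope. All fibers have the same recession cone, so they are all polytopes. Also $z\in\operatorname{conv}\psi(\pi_I(x,b),b)$, and (3) gives

$$g_b(z)=f(x,0)-\pi_I(x,b)^T(z-x).\tag{14}$$

Since regular points are dense, the second property shows that no $O_I$ with $I\in\mathcal S$ meets an $O_J$ with $J\in\mathcal T\setminus\mathcal S$.

Let $X'$ be the set of points of $X$ at which at most one circuit function vanishes. It is obtained from $X$ by removing finitely many subspaces of codimension two, so it is connected.

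The sets $O_J$, $J\in\mathcal T$, cover $X'$. Otherwise, for some $(z,b)\in X'$, every vertex of $F(z,b)$ would have more than $\rho$ active constraints. Each of these active sets would contain the support of the one vanishing circuit. The constraints in that support would then be active at $z$, which is impossible in $X$. By connectedness, the sets $O_I$ with $I\in\mathcal S$ already cover $X'$.

Now fix $b\in U$ such that, as functions of $z$, no circuit function vanishes identically and no two vanish on a common hyperplane. This excludes only finitely many hyperplanes of $b$. The slice $X'_b=\{z\mid(z,b)\in X'\}$ is then open, connected and dense in $M(b)$, and regular points are dense in it.

Fix $I\in\mathcal S$ and $(x,b)\in X_I$. Applying (14) at the points $x+w$, $w\in T_I$, and using (9), we obtain

$$g_b(z)=f(x,0)-\pi_I(x,b)^T(z-x)+\tfrac12(z-x)^T\hat C(z-x)$$

for all regular $(z,b)\in O_I$. By continuity this holds on the whole slice of $O_I$. So $g_b$ is locally quadratic with Hessian $\hat C$ on the connected set $X'_b$, and is therefore a single quadratic there. A closed convex function is continuous along segments in its domain, so the formula extends to $M(b)$. This proves (∗).

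**Step 6. If $g_b$ is quadratic for a dense set of $b\in U$, then (iv) holds.** Fix a chamber $V$, and take $b\in V$ with $g_b$ quadratic. Let $\hat C$ be its Hessian, $K=\ker\hat C$, and $r=f(\cdot,0)-g_b$, regarded as a polynomial. Then $r\ge0$ on $M(b)$ and $\hat C$ is positive semidefinite. Since $g_b$ inherits the bound (2), $\hat C$ satisfies (A).

Let $x\in M(b)$ have an active set $J$ with $\hat C$ positive definite on $T_J$. For $p=-\nabla g_b(x)-\sum_{j\in J}a_j$, the point $x$ is the only minimizer in (3). So $x\in\psi(p,b)$ and $r(x)=0$. For every such active set $J$ it follows that

$$r=0\quad\text{on }\{x\mid A_Jx=b_J\}.\tag{15}$$

Choose $z$ with $Az<b$ outside those sets $\{x\mid A_Jx=b_J\}+K$ which differ from $R^n$. Then $F=(z+K)\cap M(b)$ is a simple polytope. The active set $J$ of each of its vertices satisfies $T_J\oplus K=R^n$, so (15) applies to it. Let $I$ be one such set. For $i\in I$, let the edge leaving constraint $i$ have direction $d_i$ and end on constraint $j(i)$.

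On the affine space $\{s_{I-i}=0\}$, the polynomial $r$ vanishes on two distinct hyperplanes. Hence $r=\beta_is_is_{j(i)}$ there, for some number $\beta_i$, and

$$v^T\hat Cv=v^TCv-2\beta_i(a_i^Tv)(a_{j(i)}^Tv)\quad\text{for }v\in T_{I-i}.$$

This form is positive semidefinite and its null space is spanned by $d_i$. As $(a_i^Td_i)(a_{j(i)}^Td_i)<0$, the number $\beta_i$ is the least one for which the right side is positive semidefinite. Thus the indices $I$ and $j(\cdot)$ determine the numbers $\beta_i$ and the space $K$. They also determine $\hat C$, which has kernel $K$ and agrees with $C$ as a form on $T_I$.

The polynomial $r-\sum_i\beta_is_is_{j(i)}$ vanishes on each space $\{s_{I-i}=0\}$. It therefore vanishes together with its gradient on $\{s_I=0\}$, and is a quadratic form in $s_I$ determined by its Hessian. We conclude that

$$r=\tfrac12s^TNs,\qquad C-\hat C=A^TNA,$$

with a symmetric matrix $N$ depending only on $I$ and $j(\cdot)$. If $K=\{0\}$, then $r=0$ by (15), and we take $N=0$.

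There are finitely many choices of these indices. One choice therefore occurs for a set of $b$ that is dense in an open subset of $V$; fix it. For each $J$ as in (15), the polynomial $s^TNs$ then vanishes on all of $L_J$. The slacks outside $J$ are arbitrary on $L_J$, so

$$N_{jl}=0\quad\text{for all }j,l\notin J.\tag{16}$$

It remains to check signs. Take one of these $b$ and its polytope $F$. Let $J$ and $(J-k)\cup\{j\}$ be the active sets of adjacent vertices. By (16), $N_{kk}=0$, and $N_{kl}=0$ for $l\notin J$, $l\ne j$. On the edge between the two vertices $r=N_{kj}s_ks_j$, so $N_{kj}\ge0$.

Thus $N_{kl}\ge0$ whenever some vertex of $F$ has $k$ active and $l$ inactive. This covers the case $k\in I$, $l\notin I$. It covers distinct $k,l\in I$ by passing to the neighbor that leaves $l$. All other entries are zero. The active sets are the same throughout $V$, so (iv) follows.

**Step 7. Conclusion.** Assume (iv), and let $N$ belong to a point of a chamber $V$. For $b\in V$, the convex function

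$$f(x,p)-\tfrac12s^TNs=\tfrac12x^T\hat Cx+(p+A^TNb)^Tx-\tfrac12b^TNb\tag{17}$$

is at most $f(x,p)$ on $M(b)$. At an extreme point of its optimal set we have $s^TNs=0$. Therefore

$$\phi(p,b)=\hat\phi(p+A^TNb,b)-\tfrac12b^TNb.\tag{18}$$

By continuity, (18) holds for $b\in\operatorname{cl}V$, and these closures cover $Q$. The function $\hat\phi$ is piecewise linear-quadratic by Robinson's result and Proposition 1, so (ii) follows. Taking conjugates in $p$ gives

$$g_b=f(\cdot,0)-\tfrac12s^TNs\quad\text{on }M(b),\qquad b\in\operatorname{cl}V,\tag{19}$$

which proves (iii). Hence (i)–(iv) are equivalent. Comparing (19) with (∗) shows that all chambers have the same $\hat C$.

Under these conditions put $\lambda(b)=A^TNb$ on $\operatorname{cl}V$. For $b\in U$ the set $M(b)$ has interior points, so by (19) the definitions from different chambers agree on $U$. The resulting map is Lipschitzian on the convex set $U$, so they also agree on its boundary. Now (3) and (19) give (v).

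Finally, assume (v). By (3), the functions $g_b$ and $\frac12x^T\hat Cx+\lambda(b)^Tx$, both extended by $+\infty$ outside $M(b)$, have the same subdifferential. They therefore differ by a constant (Rockafellar, 1970, Theorem 24.9). This is (iii). ∎

Theorem 1 makes polyhedrality a sufficient condition for tractability. The algorithm below needs no knowledge of $Q$, $N$ or $\hat C$.

**Corollary 1.** *Assume* (A) *and condition* (i)*, and let $(p,b)\in R^n\times Q$. Then $\phi(p,b)$ is the optimal value of the semidefinite RLT relaxation*

$$\min_{x,Y}\big\{\tfrac12\operatorname{tr}(CY)+p^Tx\ \big|\ Ax\le b,\ \ Y\succeq xx^T,\ \ S\ge0\text{ entrywise}\big\},\tag{20}$$

*where $S=bb^T-Axb^T-bx^TA^T+AYA^T$. If $C,A,p,b$ are rational, an exact global solution of* (1) *can be computed in polynomial time.*

*Proof.* The objective of (20) exceeds the function (17) by

$$\tfrac12\operatorname{tr}\big(\hat C(Y-xx^T)\big)+\tfrac12\operatorname{tr}(NS)\ge0.$$

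By (18) its minimum is at least $\phi(p,b)$, and the choice $Y=xx^T$ gives equality.

If the active set $J$ of a solution is maximal among those of all solutions, then $C$ is positive definite on $T_J$. Otherwise, by (A), we could follow a null direction until a further constraint became active. This solution is determined by the linear conditions $A_Jx=b_J$ and $Cx+p\in\operatorname{range}A_J^T$. So it and $\phi(p,b)$ have polynomial bit size (cf. Vavasis, 1990).

Parametrize the affine hull of $M(b)$; the identity (17) survives this substitution. Add to (20) a bound on $\operatorname{tr}Y$ of polynomial bit size, large enough to retain such a solution and a full-dimensional rational simplex in $M(b)$. The feasible set is now a convex body with known inner and outer balls, since it contains the affinely independent points $(x,xx^T)$ given by the vertices and edge midpoints of that simplex. The ellipsoid method and rounding by continued fractions then give $\phi(p,b)$ exactly in polynomial time (Grötschel, Lovász and Schrijver, 1988).

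To find a solution, start with $J=\emptyset$ and examine $j=1,\dots,m$ in turn. Add $j$ to $J$ if the minimum of $f(x,p)+\sum_{l\in J\cup\{j\}}s_l$ on $M(b)$ still equals $\phi(p,b)$. Each test is a value computation with a different linear term. The final $J$ is a maximal active set of a solution, and the linear system above yields that solution. ∎

## 3. APPLICATION TO SPECIAL CONSTRAINT SYSTEMS

For three familiar feasible sets, condition (iv) becomes a direct test on $C$.

**Theorem 2.**

(a) *For a box with variable lower and upper bounds, $\psi$ is polyhedral if and only if, after reordering the variables, $C$ is the direct sum of a positive semidefinite matrix and a diagonal matrix.*

(b) *For the constraints $x\ge-b$ and strictly copositive $C$, $\psi$ is polyhedral if and only if the matrix with entries $\min\{C_{jl},\sqrt{C_{jj}C_{ll}}\}$ is positive semidefinite.*

(c) *Let $m=n+1$, and let some $M(b)$ be a simplex with vertices $v^0,\dots,v^n$. Put $\delta_{jl}=(v^j-v^l)^TC(v^j-v^l)$. Then $\psi$ is polyhedral if and only if the numbers $\max\{\delta_{jl},0\}$ are the squared distances of $n+1$ points, not necessarily distinct, in a Euclidean space.*

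*Proof.* In each case (A) holds and the interior of $\operatorname{dom}M$ is a single chamber.

(a) Condition (iv) at the vertices allows $N$ to couple only the two bounds of one variable. So $\hat C-C$ is diagonal and nonnegative. If its $k$-th entry is positive, the condition on an edge in direction $k$ forces $\hat C_{kk}=0$, and the $k$-th row of $\hat C$ vanishes. Conversely, replacing the negative entries of the diagonal summand by zero gives a matrix $\hat C$ as in (iv).

(b) Here $C=\hat C+N$. Since $\hat C$ satisfies (A), we have $\hat C_{jj}>0$ and hence $N_{jj}=0$. If $N_{jl}>0$, the corresponding $2\times2$ principal submatrix of $\hat C$ is singular, and (A) gives $\hat C_{jl}=+\sqrt{C_{jj}C_{ll}}$. If $N_{jl}=0$, then $C_{jl}=\hat C_{jl}\le\sqrt{C_{jj}C_{ll}}$. So $\hat C$ is the stated matrix.

Conversely, let the stated matrix $\hat C$ be a Gram matrix, and put $N=C-\hat C$. Then $N_{jl}>0$ only for positively parallel Gram vectors, and only (A) remains to be checked for $\hat C$. A nonzero $x\ge0$ of least support with $\hat Cx=0$ cannot use two such vectors, since they could be merged. It would thus satisfy $x^TCx=x^T\hat Cx=0$, which is excluded.

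(c) Number the constraints so that $v^j$ has slack $\alpha_j>0$ in constraint $j$. The vertices force $N_{jj}=0$. The numbers formed from $\hat C$ in place of $C$ are then $\hat\delta_{jl}=\delta_{jl}+2\alpha_j\alpha_lN_{jl}$. The conditions on $N$ amount to $\hat\delta_{jl}=\max\{\delta_{jl},0\}$. By Schoenberg (1935), $\hat C$ is positive semidefinite exactly when these are squared Euclidean distances. ∎

Part (a) shows that Klatte's counterexample is typical. On a box, $\psi$ is non-polyhedral for every non-convex objective in at least two variables whose matrix $C$ is irreducible. With enough constraints in general position, Robinson's sufficient condition becomes necessary.

**Theorem 3.** *Assume* (A)*. Let $n\ge2$ and $m\ge n+3$, and let any $n$ rows of $A$ be linearly independent. Then $\psi$ is polyhedral if and only if $C$ is positive semidefinite.*

*Proof.* Suppose that $\psi$ is polyhedral and $C$ is not positive semidefinite. We use the proof of Theorem 1 with $Q=\operatorname{dom}M$. The inactive slacks on $X_I$ can now be given arbitrary positive values.

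There are $I\in\mathcal S$ and $i\in I$ with $\kappa_i>0$. Otherwise $\pi_I(x,b)=-Cx$ for all $I\in\mathcal S$. Then (11) would give $Cd_i=0$ for all $i$, and hence $C=\hat C$.

First let $\rho<n$. For any $j$ with $a_j^Td_i>0$, Step 4 applies when $s_j$ is small. By (12), the restriction of $a_j/(a_j^Td_i)$ to $T_{I-i}$ is the same for all such $j$. Two such indices, together with $I-i$, would give $\rho+1\le n$ dependent rows. So there is only one. The same argument at $(I-i)\cup\{j\}$, in the direction $-d_i$, shows that only one row has negative product with $d_i$. The remaining $m-2\ge n$ rows are orthogonal to $d_i$, which is impossible.

Now let $\rho=n$. Then $\hat C=0$ and the feasible sets are bounded. Choose $k\in I-i$ and put $I'=I\setminus\{i,k\}$. The $m-n+2\ge5$ rows outside $I'$ induce nonzero, pairwise non-proportional forms on the plane $T_{I'}$. Choose $b$ so that the face $\{s_{I'}=0\}$ is a polygon with one edge for each of these rows: circumscribe it about a circle, then perturb $b$ to make it nondegenerate.

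Any two edges of this polygon miss a common vertex. By (iv), $N_{jl}=0$ for all $j,l\notin I'$. So the form $C=A^TNA$ vanishes on $T_{I'}$, contrary to $\kappa_i>0$. ∎

**Example 1.** The bound $m\ge n+3$ is sharp in every dimension $n\ge2$. Let $m=n+2$ and $t_1<\dots<t_m$. Let the columns of $A$ be a basis of

$$\Big\{s\ \Big|\ \sum_js_j=\sum_jt_js_j=0\Big\}.$$

Any $n$ rows of $A$ are independent. Put $G_{jl}=|t_j-t_l|$ and $C=A^TGA$. This matrix is negative definite, since $s^TGs=-2\int(\sum_{t_j\le t}s_j)^2\,dt$ whenever $\sum_j s_j=0$.

The feasible slack vectors are the nonnegative measures on $\{t_1,\dots,t_m\}$ with a given mass and mean $\mu$. For nondegenerate $b$, the mean differs from every $t_j$. Put $\epsilon_j=\operatorname{sign}(t_j-\mu)$ and

$$N_{jl}=|t_j-t_l|-\tfrac12(\epsilon_j-\epsilon_l)(t_j-t_l).$$

The subtracted form vanishes on the range of $A$, so $\hat C=0$. The entry $N_{jl}$ is zero if $\mu$ separates $t_j$ from $t_l$, and equals $|t_j-t_l|$ otherwise. Each vertex is a measure on two points separated by $\mu$. Thus (iv) holds and $\psi$ is polyhedral.

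Every pair of points is separated by some mean, so no single $N$ serves all chambers. The dependence of $N$ on $b$ in (iv) is therefore unavoidable.

**Example 2.** Assumption (A) cannot be weakened to $v^TCv\ge0$. Let $A=-\mathrm{Id}$, and let $C$ be Horn's matrix, the $5\times5$ circulant with first row $(1,-1,1,1,-1)$. It is copositive but is not the sum of a positive semidefinite and a nonnegative matrix (Hall and Newman, 1963). So (iv) fails.

For a solution whose slack vector has minimal support, $C$ is positive definite on that support. All $2\times2$ principal minors of $C$ vanish, so the support has at most one element. On the polyhedral set $\operatorname{dom}\psi$ this gives

$$\phi(p,b)=\tfrac12b^TCb-p^Tb-\tfrac12\big(\max\{0,\max_j(Cb-p)_j\}\big)^2.$$

By Proposition 1, $\psi$ is polyhedral. We do not classify the polyhedral cases in which (A) fails.
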